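# Learning-guided sampling: demonstrations and regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a constant-factor guide to prefix masses can replace supervised data with almost no loss. If a class of distributions on $n$ bits can be learned to total variation $1/2$ from $d$ prompt–completion pairs, then its members can be sampled with $n^{1+o(1)}d$ guide queries and no pairs. The class may be infinite, the learner is a black box, and learning short completions already breaks the quadratic barrier. A lower bound of $\Omega(nd/\log n)$, for every $d\le n$, shows that the rate is optimal up to the subpolynomial factor. Classes of pseudo-dimension $p$ cost $n^{1+o(1)}p$ queries with only a consistency oracle. We also turn any online next-bit predictor of regret $L$ into an efficient sampler with $O(n(1+\sqrt L+\Delta))$ queries, where $\Delta$ bounds the Kullback–Leibler divergence from the target to the class. The exact dependence on pseudo-dimension remains open.

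## 1 Introduction

What property of a class makes its members easy to sample from approximate prefix masses? With no knowledge of the target, about $n^2$ queries are sufficient [3, 4] and necessary [1]. Golowich, Moitra, and Rohatgi [1] modeled test-time training by a known class of $M$ distributions and gave a sampler with $\tilde O(n\sqrt{\log M})$ queries. Mausberg [2] determined the worst-case dependence on $M$ up to logarithms. These results do not cover infinite or misspecified classes, and the sampler enumerates the class. Finer complexity measures and oracle-efficient algorithms were left open in [1, Problem 1.5 and Section 1.4].

We prove that ordinary supervised learnability is enough, and we determine its price in queries. The obstacle is a circularity. A learner needs samples from the target, while a single sample from the general algorithm already costs $n^2$. We work upward through window lengths, using a sampler for short windows to supply training data for longer ones. The trained models serve only as proposals, so their errors do not accumulate in the output.

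### 1.1 Model

Let $n\ge2$ and let $\mu$ be a distribution on $\{0,1\}^n$. Denote by $\mu(u)$ the mass of the strings extending $u$, and put $\mu(v\mid u)=\mu(v)/\mu(u)$ for $v\succeq u$. The law of the first $t$ bits given $u$ is $\mu_t(\cdot\mid u)$. A *guide* is a fixed function $h$ on prefixes with

$$\mu/R\le h\le R\mu,\qquad h(\emptyset)=1,\qquad h(x)=\mu(x)\quad(|x|=n).\tag{1}$$

The factor $R\ge1$ is a known constant, and $\rho=R^2$.

For $0<\delta\le1/2$, let $Q(\mathcal F,\delta)$ be the least $q$ for which some randomized algorithm evaluates $h$ at most $q$ times in every run and has output law within total variation $\delta$ of $\mu$, for every $\mu\in\mathcal F$ and every guide. The algorithm knows $\mathcal F$, and only guide evaluations are counted. This is the pointwise model of [2]. The letter $c$ and implicit constants depend only on $R$ and may change between occurrences. We write

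$$\Gamma(x)=\exp\Big(c\sqrt{\log(8x)\log\log(8x)}\Big)=x^{o(1)}.$$

### 1.2 Learning from demonstrations

Fix a depth $t\le n$ and a window length $s$. A *prompt law* is any distribution $P$ on prefixes $u$ with $\mu(u)>0$ and $t-s\le|u|<t$. A *demonstration* is a pair $(U,X)$ with $U\sim P$ and $X\sim\mu_t(\cdot\mid U)$. A *model* $\eta$ assigns to each prompt $u$ a law $\eta(\cdot\mid u)$ on its extensions of length $t$.

Let $d_s(\mathcal F)$ be the least $d\ge1$ with the following property. For each $t$, some learner maps $d$ independent demonstrations to a model satisfying

$$\mathbb E\,\mathrm{TV}\big(\mu_t(\cdot\mid U),\eta(\cdot\mid U)\big)\le\tfrac12\tag{2}$$

for every $\mu\in\mathcal F$ and every prompt law. The expectation is over training and a fresh $U\sim P$. The learner may be randomized and improper, and it has no guide.

The numbers $d_s$ are nondecreasing in $s$, and a fair coin shows that $d_1=1$. Hence

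$$D(\mathcal F)=\min_{1\le s\le n}\max\{n/s,\ d_s(\mathcal F)\}\le\min\{n,d_n(\mathcal F)\}.$$

**Theorem 1.1 (Demonstrations and queries).** *Every class satisfies*

$$Q(\mathcal F,\delta)\le n\,D(\mathcal F)\,\Gamma(n/\delta).\tag{3}$$

*For $R=9/4$ and every integer $1\le d\le n$, some class with $d_n(\mathcal F)\le d$ has*

$$Q(\mathcal F,1/16)\ge c_0\,\frac{nd}{\log(2n)},\tag{4}$$

*where $c_0>0$ is absolute.*

Since $d$ demonstrations contain up to $nd$ generated bits, each bit of supervision is replaced by $n^{o(1)}$ queries. Any class with $d_n=n^{o(1)}$ has an almost linear sampler, whatever its size. If windows of length $n^\varepsilon$ can be learned from $n^{1-\varepsilon}$ demonstrations, the cost is at most $n^{2-\varepsilon+o(1)}$. By (4), the square-root saving available for $\log M$ is not available for sample complexity.

Sections 2 and 3 prove (3), and Appendix A proves (4). Theorem 3.1 also produces many samples at once, and Corollary 3.3 treats pseudo-dimension. Theorem 4.1 shows that the square-root saving does hold for online regret, with an efficient algorithm that tolerates misspecification.

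## 2 Particles and coverage

Before depth $n$, the guide does not determine the conditional laws of $\mu$. We work instead with

$$\pi_t(x\mid u)=\frac{h(x)}{\sum_{x'\succeq u,\,|x'|=t}h(x')}\qquad(x\succeq u,\ |x|=t).$$

By (1), $\pi_n(\cdot\mid\emptyset)=\mu$. Moreover, for every prefix-free set $S$ of extensions of $u$,

$$\rho^{-1}\mu_t(\cdot\mid u)\le\pi_t(\cdot\mid u)\le\rho\,\mu_t(\cdot\mid u),\qquad\sum_{v\in S}h(v)\le\rho\,h(u).\tag{5}$$

### 2.1 Fair steps

Fix a final depth $b$. A *particle* is a prefix $v$ with $h(v)>0$ and $|v|\le b$, carrying a weight $w>0$. It *represents* the measure $x\mapsto w\,h(x)/h(v)$ on the extensions of $v$ of length $b$. The total of this measure is the particle's *mass*, which lies in $[w/\rho,\rho w]$.

A *fair step* replaces one particle by a random collection that represents the same measure in expectation, conditional on the whole past. We use two kinds.

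- *Rounding* replaces weight $w$ by $\lfloor w\rfloor$ or $\lceil w\rceil$ unit particles, with mean $w$.
- *Advancing* places at each child $y$ of $v$ a random weight of mean $\omega_y=w\,h(y)/h(v)$.

Our particles are divided into families, and the families interact through shared models. The next lemma nevertheless extracts nearly independent samples from them.

**Lemma 2.1 (Extraction).** *Let family $f$ start with $N$ unit particles at $u_f$, and let $Y_f$ be the sum of the measures its current particles represent. Suppose a procedure performs a bounded number of fair steps, interleaved with any other computation, and every $Y_f$ always has total at most $V$. Suppose it ends either by declaring failure or with all particles at depth $b$. In the latter case let the families independently return $x$ with probability $Y_f(x)/V$, and $\bot$ otherwise.*

*Then the joint output law is within $\mathbb P(\text{failure})$ of the product law in which family $f$ returns each extension $x$ of $u_f$ with probability $Nh(x)/(Vh(u_f))$.*

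*Proof.* Complete $Y_f/V$ to a probability measure $\nu_f$ by putting the remaining mass on $\bot$. This measure is affine in $Y_f$. Each step changes only one factor of $\bigotimes_f\nu_f$, so the product is a martingale. Its initial value is the stated product law. Unless the procedure fails, its final value is the conditional output law. $\square$

### 2.2 A scan

Put $A=8\rho$ and $\gamma=2A\rho+2$. Fix a depth $t\le b$, a prompt $u$, and a model $\eta$, and write $\eta(v\mid u)$ for the model's prefix masses. An extension $v$ of $u$ is *covered* if

$$0<h(v')\le A\,h(u)\,\eta(v'\mid u)\qquad\text{for all }u\preceq v'\preceq v.\tag{6}$$

A *scan* moves a unit particle from $u$ toward depth $t$. At a covered node $v$, the particle has weight $h(v)/(h(u)\eta(v\mid u))\le A$. While $|v|<t$, it takes the following step.

1. Query both children. At each uncovered child $y$, leave the weight $\omega_y$, rounded to unit particles.
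2. Choose a child $y$ with probability $\eta(y\mid u)/\eta(v\mid u)$. Move there if $y$ is covered, and otherwise delete the moving particle.

On reaching depth $t$, round the weight. Particles left along the way do not move during this scan.

**Lemma 2.2 (Scan).** *A scan consists of fair steps, each adding weight at most $\gamma$, and uses at most $2(t-|u|)$ queries. The number $\xi$ of unit particles it leaves satisfies $\mathbb E\xi^p\le p!\,\gamma^p$ for all integers $p\ge1$. Summing over those left at depths less than $t$,*

$$\mathbb E\sum_v\frac{\mu(v)}{h(v)}\le\frac{\mu(u)}{h(u)}\big(1-\mu_t(\text{covered}\mid u)\big).\tag{7}$$

*Proof.* Each child $y$ of $v$ receives expected weight $h(y)/(h(u)\eta(v\mid u))=\omega_y$, whether or not it is covered. By (5), a step leaves at most $A\rho+2$ unit particles. The moving weight is at most $A$, so the step adds at most $\gamma$.

Particles are left only at minimal uncovered nodes and at covered nodes of depth $t$. These sites form a prefix-free set, and site $y$ receives $h(y)/h(u)$ particles in expectation. This gives (7).

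Let $\xi_i$ count the particles left at step $i$. Given the first $i$ steps, the expected number left later is at most $A\rho$, again by (5). Thus $\sum_{j\ge i}\xi_j$ has conditional mean at most $\gamma$. In the inequality

$$\xi^p\le p!\sum_{i_1\le\dots\le i_p}\xi_{i_1}\cdots\xi_{i_p},$$

condition successively to sum out $i_p,\dots,i_1$. $\square$

### 2.3 Training on biased demonstrations

A *guided pair* is $(U,X)$ with $U\sim P$ and $X\sim\pi_t(\cdot\mid U)$. Let $\mathrm{cov}_P(\eta)$ be the probability that $X$ is covered from $U$. The learner in (2) has no guarantee on guided pairs. However, a constant fraction of them can be regarded as true demonstrations, so the subset enumeration of Ben-David, Bie, Kamath, and Lechner [5] applies.

**Lemma 2.3 (Training).** *Let $d\ge d_s(\mathcal F)$ and $\zeta_0=1/(8\rho)$. There is a rule that takes $k_0=O(d)$ independent guided pairs, makes at most $(s+1)k_0$ queries, and returns a model with $\mathbb E\,\mathrm{cov}_P(\eta)\ge2\zeta_0$. If the joint law of the pairs is wrong by at most $\zeta_0$ in total variation, the expected coverage is still at least $\zeta_0$.*

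*Proof.* Fix $u$ and $\eta$, and let $S$ consist of the minimal uncovered nodes of positive mass. Each $v\in S$ has $\mu(v\mid u)>8\eta(v\mid u)$. Therefore

$$\mathrm{TV}\big(\mu_t(\cdot\mid u),\eta(\cdot\mid u)\big)\ge\tfrac78\sum_{v\in S}\mu(v\mid u).$$

By (2) and (5), a model trained on $d$ true demonstrations has expected coverage at least $3/(7\rho)$.

Also by (5), a guided pair is a mixture that equals a true demonstration with probability $1/\rho$. Among $k_1=\lceil8\rho d\rceil$ pairs, at least $d$ come from this component with probability at least $5/6$, by Chebyshev's inequality. Given the component indicators, the first $d$ such pairs are independent demonstrations. Run the learner on every subsequence of length $d$. This gives at most $2^{k_1}$ models, whose largest coverage has mean at least $5/(14\rho)>1/(3\rho)$.

Query the guide along $k_2$ further pairs, and select the model that covers most of them. By Hoeffding's lemma, the largest error of the empirical coverages has mean at most $\sqrt{\log(2^{k_1+1})/(2k_2)}$. For a suitable $k_2=O(d)$, this is at most $1/(24\rho)$. Selection loses at most twice this amount, which leaves $1/(4\rho)$. Put $k_0=k_1+k_2$. The last assertion holds because coverage lies in $[0,1]$. $\square$

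## 3 Bootstrapping over window lengths

Consider the following batch task for a fixed class $\mathcal F$. The input is a depth $b\le n$ and prefixes $u_1,\dots,u_k$ of positive mass, with $b-s\le|u_i|\le b$. The output must be within total variation $\zeta\le1/2$ of $\bigotimes_i\pi_b(\cdot\mid u_i)$. Let $B(s,k,\zeta)$ be the least query cap that suffices for all inputs, targets, and guides. It is nondecreasing in $s$, and $B(1,k,\zeta)\le2k$.

**Theorem 3.1 (Batch sampling).** *For $1\le s\le n$, $k\ge1$, and $d=d_s(\mathcal F)$,*

$$B(s,k,\zeta)\le s\,(d+k)\,\Gamma(ndk/\zeta).\tag{8}$$

With $s=n$ and empty prompts, this gives $k$ jointly almost independent samples from $\mu$. For polynomially many samples with $k\ge d_n$, the cost per sample is $n^{1+o(1)}$, close to the $n$ queries used with an exact guide.

**Lemma 3.2 (Lifting).** *Let $d\ge d_s(\mathcal F)$, and take $k_0,\zeta_0$ from Lemma 2.3. For every integer $m\ge1$, with $\Lambda=\log(8mk/\zeta)$,*

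$$B(ms,k,\zeta)\le c\Lambda m\big(B(s,k_0,\zeta_0)+sk_0\big)+c\Lambda^4m^2sk.\tag{9}$$

The recursive batch size and accuracy do not depend on $m$, $k$, or $\zeta$. The quadratic cost $m^2$ enters only additively.

### 3.1 The lifting procedure

Put $\kappa=2\rho^3\gamma^2$ and

$$K=k\lceil3\rho^4\log(3k/\zeta)\rceil,\qquad J=\lceil c\Lambda\rceil,\qquad N=\lceil18\kappa mJ\log(3K/\zeta)\rceil,$$

with the constant in $J$ chosen below. At each $u_i$, start $K/k$ families of $N$ unit particles.

Process the depths $t=b-(m-1)s,\dots,b-s,b$ in order. Call a particle *unfinished* if its depth is less than the current $t$. For each $t$, run up to $J$ rounds, stopping when no particle is unfinished. A round has three parts.

1. Let $P$ be the empirical law of all unfinished particles, and draw $k_0$ independent prompts from it.
2. Complete these prompts to depth $t$ with the procedure for $B(s,k_0,\zeta_0)$. Apply Lemma 2.3 to obtain a model $\eta$.
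3. Scan each currently unfinished particle once with $\eta$, using fresh randomness.

Declare failure if a particle is unfinished after $J$ rounds, or as soon as a step makes the weight of a family exceed $2\rho^2N$. Until failure, unfinished particles have depth at least $t-s$, so $P$ is a valid prompt law.

At the end, apply Lemma 2.1 with $V=3\rho^3N$. For each $u_i$, return the first output other than $\bot$ among its families. If there is none, or after a failure, return an arbitrary extension.

### 3.2 Error and cost

*Proof of Lemma 3.2.* For the two failure estimates, complete the round in which a failure occurs and then freeze the process.

*Unfinished particles.* Let $\Phi$ be the sum of $\mu(u)/h(u)$ over unfinished particles, reset to zero after a failed round. If there are $k'$ such particles, then $\Phi\le Rk'$. By (5) and (7), scanning with $\eta$ decreases $\Phi$ in expectation by at least

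$$\frac{k'}{R\rho}\,\mathrm{cov}_P(\eta)\ge\frac{\Phi}{\rho^2}\,\mathrm{cov}_P(\eta).$$

Lemma 2.3 holds conditionally on the history before the round. Each round therefore multiplies $\mathbb E\Phi$ by at most $1-1/(8\rho^3)$.

A window starts with $\Phi\le2R\rho^2NK$, and an unfinished particle contributes at least $1/R$. The first kind of failure thus has probability at most

$$2\rho^3mNK\,e^{-J/(8\rho^3)}.$$

Since $\log(mNK/\zeta)=O(\Lambda+\log J)$, a large enough constant in $J$ makes this at most $\zeta/3$.

*Large families.* Let $Z_g$ be the mass of one family after $g$ rounds. A scan replaces a unit particle of mass $z\ge1/\rho$ by particles of total mass $\Xi\le\rho\xi$, where $\mathbb E\Xi=z$. For $0\le\theta\le1/\kappa$, Lemma 2.2 gives

$$\mathbb Ee^{\theta\Xi}\le1+\theta z+2(\theta\rho\gamma)^2\le e^{(\theta+\kappa\theta^2)z}.$$

Given the model, the scans in a round are independent. Consequently

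$$\mathbb E\big[e^{\theta Z_{g+1}}\mid\text{first }g\text{ rounds}\big]\le e^{(\theta+\kappa\theta^2)Z_g}.$$

Take $\theta=1/(9\kappa mJ)$. Starting from this value, $mJ$ iterations of $x\mapsto x+\kappa x^2$ stay below $3\theta/2$, because each increment is at most $\theta/(4mJ)$. As $Z_0\le\rho N$, the final mass satisfies $\mathbb Ee^{\theta Z}\le e^{3\theta\rho N/2}$.

Mass is a martingale through the individual steps, and weight above $2\rho^2N$ implies mass above $2\rho N$. Doob's inequality bounds the probability of this event by $e^{-\theta N/2}\le\zeta/(3K)$. A union bound over the families gives $\zeta/3$.

*The output.* A step adds weight at most $\gamma\le N$. In the actual procedure, every family therefore has mass at most $V$ at all times, and Lemma 2.1 applies with error $2\zeta/3$. Under its product law, a family started at $u_i$ avoids $\bot$ with probability at least $1/(3\rho^4)$, and then has law $\pi_b(\cdot\mid u_i)$. Some $u_i$ receives only $\bot$ with probability at most $\zeta/3$.

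*Queries.* There are $k$ initial queries and at most $mJ$ rounds. A round costs at most $B(s,k_0,\zeta_0)+(s+1)k_0+4\rho^2NKs$. Substituting the parameters proves (9). $\square$

*Proof of Theorem 3.1.* Set $\Lambda=\log(8ndk/\zeta)$ and $m=\lceil\exp\sqrt{\Lambda\log\Lambda}\,\rceil$. Every logarithm arising from (9) below is $O(\Lambda)$. Put

$$a_j=\frac{B(m^j,k_0,\zeta_0)}{m^jk_0}.$$

Then $a_0\le2$, and $a_{j+1}\le c\Lambda a_j+c\Lambda^4m$ whenever $m^j\le s$. Hence $a_j\le m(c\Lambda)^{j+4}$.

Choose $j$ with $m^j\le s<m^{j+1}$. One more application of (9) yields

$$B(s,k,\zeta)\le s(d+k)\,m^2(c\Lambda)^{j+5}.$$

Since $j\le\sqrt{\Lambda/\log\Lambda}$, this is (8). $\square$

*Upper bound in Theorem 1.1.* Let $s$ attain $D(\mathcal F)$, so that $d_s\le n$. Apply (9) with $m=\lceil n/s\rceil$, $k=1$, and $\zeta=\delta$, and bound its recursive term by (8). As $ms\le2n$, this gives

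$$Q(\mathcal F,\delta)\le B(n,1,\delta)\le n(d_s+n/s)\,\Gamma(n/\delta).\qquad\square$$

### 3.3 Pseudo-dimension

The *pseudo-dimension* of $\mathcal F$ is the largest number of pairs $(u_i,\tau_i)$ on which the indicators $\mathbf 1\{\phi(u_i)\ge\tau_i\}$ take every pattern as $\phi$ ranges over $\mathcal F$. A *consistency oracle* receives finitely many upper and lower bounds on prefix masses. It returns a member of $\mathcal F$ satisfying them, when one exists.

**Corollary 3.3.** *If $\mathcal F$ has pseudo-dimension at most $p$, where $1\le p\le n$, then $Q(\mathcal F,\delta)\le np\,\Gamma(n/\delta)$. The sampler accesses $\mathcal F$ only through a consistency oracle and the prefix masses of the returned members.*

*Proof.* It suffices to replace Lemma 2.3. Say that $\phi$ *passes* $(u,x)$ if $\phi(u)\le Rh(u)$ and $\phi(v)\ge h(v)/R$ for all $u\preceq v\preceq x$. The target passes every pair. If $\phi$ passes a guided pair, then $h(v)\le\rho\,h(u)\phi(v\mid u)$ along it, so the conditional laws of $\phi$ cover it.

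On $2k$ pairs, passing is determined by at most $2k(n+2)$ threshold comparisons. Apply Sauer's lemma to the weak and strict comparisons separately. For $k\ge p$, this allows at most $\Pi=(2ek(n+2)/p)^{2p}$ patterns. For $k\ge16$, the double-sampling bound [6] states that, except with probability $2\Pi\,2^{-k/4}$, every member passing $k$ independent pairs passes a fresh pair with probability at least $1/2$.

With $k_0=O(p\log(2n))$ pairs, the oracle's answer therefore has expected coverage at least $1/4\ge2\zeta_0$. The rest of the proof is unchanged. $\square$

## 4 Online learning

A *next-bit learner* predicts a law for the bit after any prefix, given a sequence of earlier examples $(u_i,b_i)$. We take it to be deterministic and able to save and restore its state. Let $\eta_i$ be its prediction before example $i$. It has *regret at most $L$ against $\phi$ over $T$ examples* if

$$\sum_i\log\frac{\phi(u_ib_i\mid u_i)}{\eta_i(b_i\mid u_i)}\le L$$

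for every sequence of at most $T$ examples with $\phi(u_ib_i)>0$.

**Theorem 4.1 (Regret and queries).** *Fix a learner and integers $N,T\ge1$. There is a sampler using at most $2T$ guide queries and $O(T)$ learner operations with the following property. For every target $\mu$, every guide, and every $\phi$ against which the regret over $T$ examples is at most $L$, its output $X$ satisfies*

$$\mathrm{TV}(\mathcal L(X),\mu)\le\frac cN\sqrt{L+N+N\,\mathrm{KL}(\mu\|\phi)}+\frac{RNn}{T}.\tag{10}$$

The sampler trains on its own output. It keeps an update only when the guide shows that the segment was underestimated.

### 4.1 The sampler

Use final depth $b=n$, so that weight $w$ at $v$ has mass $w\mu(v)/h(v)$. Start with $N$ unit particles at the root and an empty training sequence $S$. Process nonleaf particles one at a time, and call each such period a *life*.

A life keeps an *anchor* $u$, initially its starting node. For $v\succeq u$, let $\eta(v\mid u)$ be the probability that the learner assigns to the bits from $u$ to $v$ when it is trained on $S$ and then on those bits in turn. The moving particle has weight $h(v)/(h(u)\eta(v\mid u))\in[1,A]$.

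At $v$, query both children and put $p_y=\eta(y\mid u)/\eta(v\mid u)$. Call the child $y$ *high* if $\omega_y>Ap_y$. One step is as follows.

1. At each high child, leave the weight $\omega_y$, rounded to unit particles.
2. Move to at most one of the other children, choosing $y$ with probability $\min\{\omega_y,p_y\}$ and giving it weight $\max\{1,\omega_y/p_y\}$. With the remaining probability, delete the particle.
3. If part 1 left a particle, choose a child $y$ that received one. *Commit* by appending the examples from $u$ to $y$ to $S$. Round the moving particle, if there is one, and end the life.
4. Otherwise, if the particle moved to a child with $\omega_y<p_y$, make that child the anchor and restore the learner to $S$.

A life also ends on deletion or at a leaf. Each new life starts with the learner at $S$. When only leaf particles remain, output one with probability proportional to its weight. Output a fixed string if none remain, or if the process is incomplete after $T$ steps.

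### 4.2 Counting commits

*Proof of Theorem 4.1.* Assume $\mathrm{KL}(\mu\|\phi)<\infty$. Every step is fair. By induction on depth, the expected total weight that takes a step at $v$ is at most $Nh(v)$. Weights are at least one, so the expected number of steps is at most $RNn$. The limit $T$ is therefore reached with probability at most $RNn/T$.

A committed segment from $u$ to $y$ has $h(y)>A\,h(u)\eta(y\mid u)$, and hence $\mu(y\mid u)>8\eta(y\mid u)$. Put $x_y=\mu(y\mid u)/\phi(y\mid u)$ and $f(x)=\log x-1+1/x\ge0$. Since $\log8>2$,

$$1<\log\frac{\phi(y\mid u)}{\eta(y\mid u)}+f(x_y).$$

Summed over commits, the first term on the right is the regret on the final sequence $S$, whose length is at most $T$. The number $H$ of commits thus satisfies

$$H\le L+\sum_{\text{commits}}f(x_y).\tag{11}$$

To bound the sum, give the moving particle a *charge* equal to its mass times $f(x_v)$. The charge is zero at an anchor. Let $\lambda(v)$ be the Kullback–Leibler divergence between the next-bit laws of $\mu$ and $\phi$ at $v$. Summing over children of positive target mass,

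$$\sum_y\mu(y\mid v)f(x_y)=\log x_v+\lambda(v)-1+\frac1{x_v}\sum_y\phi(y\mid v)\le f(x_v)+\lambda(v).$$

Charge every particle produced in parts 1 and 2 using the current anchor. By fairness, a step increases the total charge in expectation by at most the stepping mass times $\lambda(v)$. Then withdraw the charge of any particle that is left behind, changes anchor, or ends its life.

Charges are nonnegative, so the expected total withdrawn is at most

$$\sum_{|v|<n}N\mu(v)\lambda(v)=N\,\mathrm{KL}(\mu\|\phi).$$

A commit withdraws at least $f(x_y)/R$, because it leaves a unit particle at $y$. By (11), $\mathbb EH\le L+RN\,\mathrm{KL}(\mu\|\phi)$.

Only commits create new lives, and each creates $O(1)$. The total mass $Z$ is a martingale starting at $N$, and it changes by $O(1)$ during a life. At termination, therefore,

$$\operatorname{Var}Z\le c(N+\mathbb EH).$$

The represented measure $Y$ has mean $N\mu$. Unless the step limit is reached, the conditional output law is $Y/Z$, or the fixed string when $Z=0$. As in [2, Appendix C], the error is at most $\frac12\mathbb E|1-Z/N|+RNn/T$. Cauchy–Schwarz proves (10). $\square$

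**Corollary 4.2.** *At any fixed error, the following query bounds hold.*

1. *If $\mathrm{KL}(\mu\|\phi)\le\Delta$ for some $\phi$ in a class of size $M$, with $\Delta$ known, the cost is $O(n(1+\Delta+\sqrt{\log M}))$.*
2. *If a learner has regret $O(T^\alpha)$ against the target, with $0\le\alpha<1$, the cost is $O(n^{2/(2-\alpha)})$.*
3. *Suppose the target's next-bit logits are $g(u)+\langle\theta,\psi(u)\rangle$, where $g$ and $\psi$ are known, $\|\psi(u)\|\le1$, and $\|\theta\|=O(1)$. Then projected online gradient descent gives $O(n^{4/3})$ queries in any dimension.*

*Proof.* Take $T=\lceil2RNn/\delta\rceil$ in (10), and choose $N$ to make the first term at most $\delta/2$. In the first case the Bayesian mixture has $L=\log M$. In the second, $N=O(n^{\alpha/(2-\alpha)})$ suffices. In the third, the losses are convex and $1$-Lipschitz in $\theta$, so the regret is $O(\sqrt T)$ [7]. $\square$

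The terms $n\sqrt L$ and $n\Delta$ cannot be improved by more than logarithms below the quadratic barrier. The class of [2, Theorem B.1] has length $1+r(2\log_2r+\ell)$, size at most $2(2\ell)^{2r^2}$, and query cost $\Omega(r^2\ell)$. Its members lie within divergence $r\log(\ell+1)$ of one known law, namely the one that chooses the root bit, each row, and each of the $\ell+1$ admissible block endings uniformly.

## 5 The pseudo-dimension gap

A class of size $2^p$ has pseudo-dimension at most $p$. For $R=9/4$ and $2\log_2n\le p\le n$, combining [2, Theorem 1.1] with Corollary 3.3 gives

$$\tilde\Omega(n\sqrt p)\le\sup_{\mathrm{Pdim}(\mathcal F)\le p}Q(\mathcal F,1/16)\le n^{1+o(1)}p.$$

We do not know the correct exponent of $p$. By (4), an improved upper bound must use more than the number of demonstrations needed for learning.

Theorem 1.1 is sharp in the worst case for each $d$, but $D(\mathcal F)$ does not characterize individual classes. We also leave open whether $\Gamma$ can be made polylogarithmic, and whether (3) holds for the one-sided guides of [2]. Lemma 2.3 uses both sides of (1).

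### 5.1 Related work

The sampler of [1] already prunes and duplicates particles and updates a version space at high ratios. Section 4 keeps this outline, replaces halving by regret, and adds the charge argument for misspecification. Splitting and pruning are classical [10, 11], and [12] analyzes particle methods for approximate value functions. Inspecting both children during a scan follows [2, Appendix A].

Retraining on the unresolved part of a distribution is the idea of boosting [9]. Rajaraman et al. [8] combine boosting with recursion over horizons to learn deterministic semiautomata from exact feedback. Here the target is stochastic, intermediate feedback is approximate, and the whole output law must be correct.

## AI disclosure

This paper was written by Claude. Its proofs have not been machine-checked.

## A Proof of the lower bound

As in [2, Appendix B], we hide the bias of the first bit in a product of block normalizers. That construction reuses one table. We give each block its own table, so that a demonstration reveals a row of every table at once. The table sums must then fluctuate, which requires a different information bound.

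**Theorem A.1.** *Let $R=9/4$, let $r$ be a sufficiently large power of four, and let $\ell\ge1$ be an integer. For $n\ge1+r(\log_2r+\ell+1)$, there is a class $\mathcal G$ with*

$$d_n(\mathcal G)\le\lceil20r\log(100r^2)\rceil,\qquad Q(\mathcal G,1/16)=\Omega(r^2\ell).$$

### A.1 The hard class

Put $\varepsilon=1/200$. An instance consists of signs $\beta,\sigma_i,Y_{ij}\in\{\pm1\}$ and passwords $I_{ij}\in\{0,1\}^\ell$, for $i,j\in[r]$, subject to

$$\sum_i\sigma_i=100\beta\sqrt r,\qquad\sum_jY_{ij}=\sigma_i\sqrt r.$$

The hard prior draws $\beta$, then $\sigma$, then $Y$, each uniformly subject to these constraints. The passwords are independent and uniform.

A string in the support has a root sign $a$, followed by $r$ blocks and padding zeros. Block $i$ consists of a row address $j$, its password $I_{ij}$, and its label $Y_{ij}$. It has weight $(1+\varepsilon aY_{ij})/r$. The target probability is the product of the block weights divided by a normalizer $Z$.

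The weights in block $i$ sum to $1+\varepsilon a\sigma_i/\sqrt r$. Their product over $i$ depends only on $a\beta$, so $Z$ is the same for all instances. The odds of $a=\beta$ are

$$\Big(\frac{1+\varepsilon/\sqrt r}{1-\varepsilon/\sqrt r}\Big)^{100\sqrt r}\longrightarrow e.$$

For large $r$, therefore, $0.72\le\mu(a=\beta)\le0.74$.

Set $h(\emptyset)=1$, and set $h=0$ on prefixes of zero mass. At any other prefix, let $h$ be $1/Z$ times the product of the weights of its complete blocks, times the fraction of addresses compatible with its incomplete block, if there is one. This guide is exact at leaves.

Let $\mathcal G$ consist of the instances with $|\sum_{i'>i}\sigma_{i'}|\le150\sqrt r$ for every $i$. The ratio $\mu/h$ is the product of an average of numbers $1\pm\varepsilon$ and the sums of the remaining blocks. Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, on $\mathcal G$ we obtain

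$$|\log(\mu/h)|\le\varepsilon+2\varepsilon^2+150\varepsilon<\log(9/4).$$

The prior gives $\mathcal G$ probability at least $0.99$. Indeed, given $\beta$, let $E_i$ be the centered sum of the first $i$ signs. Then $E_i/(r-i)$ is a martingale, and $\mathbb EE_{r/2}^2\le r/2$. Doob's inequality gives

$$\mathbb P\Big(\max_{i\le r/2}|E_i|>50\sqrt r\Big)\le\frac2{2500}.$$

Reversing the order of the signs handles the other half.

It follows that the first output bit of a sampler with error $1/16$ on $\mathcal G$ satisfies, under the prior,

$$\mathbb P(a=\beta)\ge0.99\,(0.72-1/16)>0.65.\tag{12}$$

On instances outside $\mathcal G$, we stop the sampler at its cap $q$.

### A.2 Learning the class

Fix $t$ and $P$, and put $d=\lceil20r\log(100r^2)\rceil$. The learner stores the visible password and label bits of every row that occurs in a demonstration. If it has all rows of a block in full, it generates that block from the true conditional law given the root and the prompt. In other blocks it completes the address uniformly and copies the stored bits, guessing when it has none. An empty prompt receives a uniform root.

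Let $i(u)$ be the block containing the first bit after $u$. Put $i(\emptyset)=1$, and $i(u)=r+1$ in the padding. Let $i_0$ be the least index with $P(i(U)\le i_0)\ge1/10$. In each block after $i_0$ whose address ends by depth $t$, a demonstration shows any given row with probability at least $1/(20r)$.

Couple a fresh true completion with the learner's completion, block by block. They can differ only on the following events.

- The prompt has $i(U)<i_0$. This has probability less than $0.1$.
- Training missed one of the rows just described. This has probability at most $r^2e^{-d/(20r)}\le0.01$.
- Training missed the fresh pair's row in block $i_0$. If the rows there have probabilities $p_j$, this has probability at most $\sum_jp_j(1-p_j)^d\le r/d\le0.01$.
- The roots differ. This has probability at most $0.24$.
- The addresses differ in block $i_0$ or in the block cut by depth $t$. Each has probability at most $\varepsilon/(1-\varepsilon)<0.01$.

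The sum is below $1/2$, which proves $d_n(\mathcal G)\le d$.

### A.3 An information bound

Strengthen the oracle as follows. It compares the queried password and label bits with the true ones from left to right, revealing each compared bit and stopping at the first mismatch. Once all bits of a password have been revealed, it also reveals that row's label, and the row is *discovered*. This information determines the guide value.

Let $\mathbb P_0$ be the prior with independent fair signs $\sigma_i$, and with labels and passwords drawn as before. Conditioning it on $\sum_i\sigma_i=\pm100\sqrt r$ gives the hard prior $\mathbb P_\pm$ for $\beta=\pm1$.

Include the sampler's random seed in the transcript. A transcript then fixes certain password bits and certain labels, and imposes no other condition. Under $\mathbb P_0$, unrevealed password bits remain fair, and the signs $\sigma_i$ remain independent. Write $m_i$ for their conditional means. Each $m_i$ is a martingale that changes only at discoveries in block $i$.

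**Lemma A.2.** *At any stopping time, $\mathbb E_0\sum_im_i^2\le24q/(r\ell)$.*

*Proof.* Each newly revealed password bit ends its query with probability $1/2$. If $F_i$ counts the discoveries in block $i$, then $\mathbb E_0\sum_iF_i\le2q/\ell$.

Suppose $k<r/8$ labels of block $i$ are known and have sum $y$. Given $\sigma_i$, the next label has mean $(\sigma_i\sqrt r-y)/(r-k)$. For $r\ge64$, either value of this label has probability at least $5/14$ under either sign. Its probabilities $p_+,p_-$ under the two signs differ by at most $8/(7\sqrt r)$. By Bayes' rule, $m_i$ changes by at most

$$\frac{|p_+-p_-|}{2\min\{p_+,p_-\}}<\frac2{\sqrt r}.$$

Freeze $m_i$ at the $(r/8)$-th discovery in its block. The frozen martingale has second moment at most $4\,\mathbb E_0F_i/r$. It differs from $m_i$ with probability at most $8\,\mathbb E_0F_i/r$. Since $|m_i|\le1$, summing over $i$ proves the claim. $\square$

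**Lemma A.3.** *Let $1/r\le\psi\le1/4$, and stop the transcript as soon as $\sum_im_i^2>\psi r$. Its laws under $\mathbb P_\pm$ and $\mathbb P_0$ are within total variation $c_1\sqrt\psi$, where $c_1$ is absolute.*

*Proof.* Let $\mathcal T$ be the stopped transcript and put $\Sigma=\sum_i\sigma_i$. A discovery changes only one mean, so $\sum_im_i^2\le2\psi r$ at the end. The conditional characteristic function of $\Sigma$ is

$$\chi(\theta)=\prod_i(\cos\theta+\mathrm i\,m_i\sin\theta),$$

and its expectation is $\cos^r\theta$. By the arithmetic–geometric mean inequality and the mean value theorem,

$$\mathbb E_0|\chi(\theta)-\cos^r\theta|^2\le(\cos^2\theta+2\psi\sin^2\theta)^r-\cos^{2r}\theta\le2\psi r\sin^2\theta\;e^{-r\sin^2\theta/4}.$$

The variable $\Sigma$ is even. Fourier inversion on $[-\pi/2,\pi/2]$ gives, for every even $y$,

$$\mathbb E_0\big|\mathbb P_0(\Sigma=y\mid\mathcal T)-\mathbb P_0(\Sigma=y)\big|\le\frac{\sqrt{2\psi r}}\pi\int_{\mathbb R}|\theta|\,e^{-r\theta^2/(2\pi^2)}\,d\theta=O\big(\sqrt{\psi/r}\big).$$

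For $y=\pm100\sqrt r$, Stirling's formula gives $\mathbb P_0(\Sigma=y)=\Omega(r^{-1/2})$. The likelihood ratio of $\mathcal T$ under $\mathbb P_\pm$ is $\mathbb P_0(\Sigma=y\mid\mathcal T)/\mathbb P_0(\Sigma=y)$, so division finishes the proof. $\square$

*Proof of Theorem A.1.* Fix an absolute $\psi\le1/4$ with $c_1\sqrt\psi\le0.05$, and take $r\ge1/\psi$. For either sign, the event that the transcript is stopped or the sampler outputs that sign is determined by $\mathcal T$. Lemma A.3, Markov's inequality, and Lemma A.2 give

$$\mathbb P(a=\beta)\le\frac12+0.05+\mathbb P_0(\text{stopped})\le0.55+\frac{24q}{\psi r^2\ell}.$$

Together with (12), this forces $q\ge\psi r^2\ell/240$. $\square$

### A.4 Choice of parameters

*Lower bound in Theorem 1.1.* Suppose first that $d/\log(2n)$ exceeds a large absolute constant. Let $r$ be the largest power of four at most $d/(200\log(2n))$, and put $\ell=\lfloor n/(2r)\rfloor$. The class of Theorem A.1 fits in $n$ bits and has $d_n\le d$. Its cost is $\Omega(rn)=\Omega(nd/\log(2n))$.

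Otherwise it suffices to prove $\Omega(n)$. Take all point masses, with their exact guides. One demonstration reveals the first $t$ bits, so $d_n=1$. Every query has answer zero or one, so $q$ queries identify a uniformly random string with probability at most $2^{q-n}$. Error $1/16$ forces $q\ge n$. $\square$

## References

[1] Noah Golowich, Ankur Moitra, and Dhruv Rohatgi. *The Power of Test-Time Training for Approximate Sampling*. arXiv:2606.11437, 2026.

[2] Samuel Mausberg. *Learning-guided sampling: finite classes and one-sided reliability*. Manuscript, October 2026.

[3] Alistair Sinclair and Mark Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* **82**(1):93–133, 1989.

[4] Thomas P. Hayes and Alistair Sinclair. Liftings of tree-structured Markov chains. In *APPROX–RANDOM*, 2010.

[5] Shai Ben-David, Alex Bie, Gautam Kamath, and Tosca Lechner. *Distribution Learnability and Robustness*. arXiv:2406.17814, 2024.

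[6] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* **36**(4):929–965, 1989.

[7] Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[8] Nived Rajaraman, Audrey Huang, Miroslav Dudík, Robert Schapire, Dylan Foster, and Akshay Krishnamurthy. *Learning to Reason with Curriculum II: Compositional Generalization*. arXiv:2606.27721, 2026.

[9] Robert E. Schapire. The strength of weak learnability. *Machine Learning* **5**:197–227, 1990.

[10] David Aldous and Umesh Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

[11] Peter Grassberger. Pruned-enriched Rosenbluth method: simulations of θ polymers of chain length up to 1 000 000. *Physical Review E* **56**:3682–3693, 1997.

[12] Noah Golowich, Fan Chen, Dhruv Rohatgi, Raghav Singhal, Carles Domingo-Enrich, Dylan J. Foster, and Akshay Krishnamurthy. *Reject, Resample, Repeat: Understanding Parallel Reasoning in Language Model Inference*. arXiv:2603.07887, 2026.
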